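# Deep Linear Networks with Arbitrary Loss: Gradient Descent Can Fail at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Laurent and von Brecht proved that a deep linear network with no bottleneck and a convex differentiable loss has no sub-optimal local minima. We show that this result cannot be upgraded to a guarantee for gradient descent. With three or more layers of any width, gradient descent can converge to sub-optimal saddles from an open set of initial weights, for all small step sizes. This happens even for a loss that equals the square loss outside a tiny ball and has condition number arbitrarily close to one. For input and output dimensions at least two, we determine exactly which architectures admit such a failure with a strongly convex loss. We also give a two-layer example with a $C^\infty$ convex loss.

## 1. Introduction

A deep linear network with $L\ge2$ layers and weights $W_k\in\mathbb R^{d_k\times d_{k-1}}$ is trained by minimizing

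$$\mathcal L(W)=\frac1N\sum_{i=1}^N\ell\big(W_L\cdots W_1\mathbf x^{(i)},\mathbf y^{(i)}\big),\tag{1}$$

or more generally

$$F(W)=f(W_L\cdots W_1).\tag{2}$$

Write $n=d_0$, $m=d_L$ and $h=\min\{d_1,\dots,d_{L-1}\}$. Laurent & von Brecht (2018) proved that every local minimum of (2) is global under two hypotheses:

- (i) $f$ is convex and differentiable;
- (ii) $h\ge\min\{m,n\}$.

The main reason to want such a theorem is the hope that local search will then succeed. One expects the gradient flow $\dot W=-\nabla F(W)$, and gradient descent $W\leftarrow W-\eta_j\nabla F(W)$ with small steps, to reach the optimal value from almost every starting point. We show that this is false.

Call a nonempty open set $\Omega$ of weights a **trap** if there are $\eta_0>0$ and $F_*>\inf F$ with the following property. From every point of $\Omega$, both gradient flow and gradient descent with any steps $\eta_j\in(0,\eta_0]$ satisfy $F\ge F_*$ forever. A Gaussian initialization falls into a trap with positive probability. When we speak of the limit of gradient descent, we assume $\sum_j\eta_j=\infty$.

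**Theorem 1.** *Let $L\ge3$, $n\ge3$, $m\ge4$, and let the hidden widths be any numbers satisfying (ii). For every $\varepsilon\in(0,\frac12)$ there are targets for the inputs $\mathbf x^{(i)}=e_i$, $1\le i\le n$, and a $C^1$ function $\lambda:\mathbb R^m\to\mathbb R$ such that:*

- *$\lambda(v)=\frac12|v|^2$ outside a ball of radius $\varepsilon$;*
- *away from one point, $\lambda$ is $C^\infty$ and $(1-\varepsilon)I\preceq\nabla^2\lambda\preceq(1+\varepsilon)I$;*
- *the loss (1) with $\ell(\hat{\mathbf y},\mathbf y)=\lambda(\hat{\mathbf y}-\mathbf y)$ has a trap.*

*The trapped trajectories converge to saddles with loss $1/(2n)$, while the minimal loss is $0$.*

For the general problem (2) we can say exactly which architectures are affected.

**Theorem 2.** *Let $m,n\ge2$ and assume (ii).*

*(a) If $L\ge3$, or if $L=2$ and $h\le m+n-2$, then (2) has a trap for some strongly convex $f$ with Lipschitz gradient. This $f$ is $C^\infty$ away from one point, and the trapped trajectories converge to sub-optimal saddles.*

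*(b) If $L=2$ and $h\ge m+n-1$, then for every strongly convex $f$ with Lipschitz gradient, $F$ tends to its minimum along the gradient flow from almost every initial point.*

Thus width $\min\{m,n\}$ removes the bad local minima of a two-layer network, but it takes width $m+n-1$ to remove its traps. With three or more layers, no width removes them. Requiring more derivatives of the loss does not rescue the general statement either.

**Theorem 3.** *Let $L=2$, $m,n\ge3$ and $\min\{m,n\}\le h\le m+n-4$. Then (2) has a trap for some $C^\infty$ convex $f$ that attains its minimum.*

Work on the landscape after Laurent & von Brecht (2018) has clarified the role of bottlenecks (Zhang, 2019; Trager et al., 2020). Work on the dynamics has mostly concerned the square loss. Chitour et al. (2018) conjectured that gradient flow almost always reaches a global minimum of that loss, and proved it for two layers. Bah et al. (2019) and Nguegnang et al. (2021) obtained partial results at every depth, and Du & Hu (2019) proved convergence with high probability for wide networks. For more general losses, Min et al. (2023) and Zhang & Peyré (2026) prove convergence when certain conserved quantities are nondegenerate. Part (b) of Theorem 2 is a short consequence of their method, and we include it to show that part (a) is sharp. The negative results we know for linear networks satisfying (i) and (ii) concern slow convergence (Shamir, 2019), or particular initializations and step sizes (Arora et al., 2019).

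Outside linear networks, gradient descent almost surely avoids the strict saddles of a $C^2$ function (Lee et al., 2016). Davis & Drusvyatskiy (2019) give a planar function with Lipschitz gradient whose saddle attracts a cone. That is the closest earlier example, and our traps are also cone-shaped. However, they choose the objective freely, whereas we may choose only a convex function of the product. Such a function must also overcome the unstable directions along which the product is constant to first order. We do this with a Hessian that oscillates along the trajectory. Stabilization by a time-varying gain is the subject of Brockett's problem in control theory (Brockett, 1999; Moreau & Aeyels, 2004), and we borrow that idea. Here the gain must be symmetric and positive semidefinite, and it must come from a loss that does not depend on time.

## 2. Proof of Theorems 1 and 2

Both examples come from a general theorem that turns a stable periodic linear system into a trap. One slowly decaying coordinate $s\approx e^{-\kappa t}$ serves as a clock, and the loss reads the time from it as

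$$\tau(s)=-\kappa^{-1}\log s.$$

Throughout, *smooth* means $C^\infty$ and *stable* means exponentially stable. If a smooth periodic system $\dot z=\mathcal A(t)z$ with propagator $\Phi$ is stable, then $Q(t)=\int_t^\infty\Phi(t',t)^T\Phi(t',t)\,dt'$ is smooth, periodic and positive definite, and

$$\dot Q+\mathcal A^TQ+Q\mathcal A=-I.\tag{3}$$

In particular, stability survives uniformly small perturbations of $\mathcal A$.

**Theorem 4.** *Let $F_0$ and $s$ be smooth real functions on a Euclidean space, and let $a$ be a smooth map from that space to $\mathbb R^k$. Let $\Delta(t)$ be a smooth periodic family of symmetric $k\times k$ matrices. Fix a point $\hat W$ and put $S=-\nabla^2F_0(\hat W)$ and $J=da(\hat W)$. Suppose that the space splits orthogonally as $T\oplus\mathbb R\nu\oplus Z$, where:*

1. *$T$ is the tangent space at $\hat W$ of a submanifold $\mathcal N$ on which $\nabla F_0$, $s$ and $a$ vanish;*
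2. *$S\nu=-\kappa\nu$ with $\kappa>0$, $ds(\hat W)\nu=1$, and $J\nu=0$;*
3. *the system $\dot z=\mathcal A(t)z$ with $\mathcal A(t)=S-J^T\Delta(t)J+\kappa I$ is stable on $Z$.*

*Let $F$ be a $C^1$ function such that, near $\hat W$ and for some $c_0>0$,*

$$F=F_0+\tfrac12a^T\Delta(\tau(s))a\qquad\text{whenever }0<s<c_0,\ |a|<c_0s.\tag{4}$$

*Then every neighborhood of $\hat W$ contains a nonempty open set $\Omega\subset\{s>0\}$ that is invariant under gradient flow and under all sufficiently small gradient steps. Trajectories in $\Omega$ converge to critical points of $F$ in $\mathcal N$. If $t$ denotes the time, or the sum of the steps taken, then*

$$s(0)e^{-3\kappa t}\le s(t)\le s(0)e^{-\kappa t/2}.\tag{5}$$

Conditions 1 and 2 imply that $Z$ is invariant under $S$ and contains the range of $J^T$, so condition 3 makes sense.

**Proof.** Take $\hat W=0$, and let $P_T,P_Z$ be the orthogonal projections. Locally $\mathcal N$ is the graph of a map $g:T\to T^\perp$ with $dg(0)=0$. Put $\zeta=P_Z(W-g(P_TW))$. Then $(P_TW,s,\zeta)$ are local coordinates in which $\mathcal N=\{s=0,\zeta=0\}$.

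A smooth function vanishing on $\mathcal N$ is $O(|s|+|\zeta|)$. If its derivative also vanishes at $0$, it is $O(|W|(|s|+|\zeta|))$. The first bound applies to $\nabla F_0$. The second applies to $a-J\zeta$ and to $P_Z\nabla F_0+S\zeta$. After subtracting a linear function of $\zeta$, it also applies to $\kappa s-ds(0)\nabla F_0$, whose derivative at $0$ vanishes on $T\oplus\mathbb R\nu$.

Let $\gamma>0$ be small, and consider points with

$$|W|<\gamma^2,\qquad s>0,\qquad|\zeta|\le\gamma s.$$

All implied constants below are independent of $\gamma$. At these points $s=O(\gamma^2)$ and $a=J\zeta+O(\gamma^2s)=O(\gamma s)$, so (4) applies. The gradient of the last term of (4) is

$$(da)^T\Delta(\tau)a+O(|a|^2/s)=J^T\Delta(\tau)J\zeta+O(\gamma^2s).$$

Hence $v=-\nabla F$ satisfies

$$v=O(s),\qquad ds\cdot v=-\kappa s+O(\gamma s),\qquad d\zeta\cdot v=(S-J^T\Delta(\tau)J)\zeta+O(\gamma^2s).$$

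Put $z=\zeta/s$, so that $|z|\le\gamma$. For a step $W^+=W+\eta v$ with $\eta\le\gamma$, Taylor's formula gives

$$s^+=s\big(1-\eta\kappa+O(\eta\gamma)\big),\qquad\tau^+=\tau+\eta+O(\eta\gamma),\qquad z^+=z+\eta\mathcal A(\tau)z+O(\eta\gamma^2).$$

Let $Q$ satisfy (3), with $0\prec q_1I\preceq Q\preceq q_2I$, and set $\mathcal V=z^TQ(\tau)z$. Then

$$\mathcal V^+=\mathcal V-\eta|z|^2+O(\eta\gamma^3)\le(1-\eta/q_2)\mathcal V+O(\eta\gamma^3).$$

For small $\gamma$, the inequality $\mathcal V<q_1\gamma^2$ is therefore preserved, and it implies $|z|<\gamma$. Moreover $(1-2\kappa\eta)s\le s^+\le(1-\kappa\eta/2)s$. This gives (5), and it gives $|W^+-W|\le K(s-s^+)$ for a constant $K$. It follows that

$$\Omega=\{s>0,\ \ \mathcal V<q_1\gamma^2,\ \ |W|+Ks<\gamma^2\}$$

is invariant. It is open, and it contains the points with $P_TW=0$, $\zeta=0$ and $s>0$ small.

Trajectories in $\Omega$ have finite length, and $s$, $\zeta$ and $\nabla F$ tend to zero along them. For the flow the same argument applies, with $\dot s=-\kappa s+O(\gamma s)$, $\dot{\mathcal V}=-|z|^2+O(\gamma^3)$ and $|\dot W|\le-K\dot s$. ∎

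We need three lemmas to apply Theorem 4. The first extends the oscillating term in (4) to the whole space while controlling its Hessian.

**Lemma 1.** *Given $\Delta$, $\kappa$ and $\epsilon>0$, there is a $C^1$ function $\psi$ on $\mathbb R\times\mathbb R^k$, supported in the ball of radius $\epsilon$ about the origin and smooth off the origin, with the following properties. It equals $\frac12a^T\Delta(\tau(s))a$ on a set $\{0<s<c_0,\ |a|<c_0s\}$. It vanishes with its gradient at the origin. At every other point its Hessian is within $\epsilon$ of $0\oplus\theta\Delta(t)$ for some $\theta\in[0,1]$ and some $t$.*

**Proof.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For a large number $K$, set $\psi=0$ when $s\le0$, and otherwise

$$\psi(s,a)=\chi\Big(\frac{\log s}K\Big)\,\chi\Big(\frac{\log(|a|/s)}K\Big)\cdot\tfrac12a^T\Delta(\tau(s))a.$$

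On the support we have $s\le e^{-K}$ and $|a|\le e^{-K}s$. The function is smooth off the origin, and we may take $c_0=e^{-2K}$.

We have $\psi=O(|a|^2)$. Each derivative in $s$ multiplies this bound by $O(1/s)$. Each derivative in $a$ multiplies it by $O(1/|a|)$, and every term in which a cutoff is differentiated carries an extra factor $O(1/K)$. Thus $\nabla\psi=O(|a|)$ and

$$\psi_{ss}=O(e^{-2K}),\qquad\psi_{sa}=O(e^{-K}),\qquad\psi_{aa}=\theta\Delta(\tau(s))+O(1/K),$$

where $\theta$ is the product of the cutoffs. ∎

The second lemma produces stable periodic systems. Let $S$ be a symmetric matrix and $\mathcal H$ a closed convex cone of symmetric matrices. We say that $\mathcal H$ **stabilizes** $S$ if

$$\dot\xi=(S-H(t))\xi\tag{6}$$

is stable for some smooth periodic $H(t)\in\mathcal H$.

Let $\mathcal G$ be the closure of the set of propagators of (6) over finite time intervals, for all piecewise continuous $H(t)\in\mathcal H$. This is a semigroup. It contains $e^{-H}=\lim_{t\downarrow0}e^{t(S-H/t)}$ for every $H\in\mathcal H$. Write $\xi\rightsquigarrow\xi'$ if $\xi'=\Phi\xi$ for some $\Phi\in\mathcal G$.

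**Lemma 2.** *If $\xi\rightsquigarrow0$ for every $\xi$, then $\mathcal H$ stabilizes $S$.*

**Proof.** Take $\Phi\in\mathcal G$ of least rank. If $\Phi\ne0$, some $\Phi'\in\mathcal G$ annihilates a nonzero vector in its range, and then $\Phi'\Phi$ has smaller rank. So $0\in\mathcal G$, and some propagator has norm less than $\frac12$. Repeat the corresponding $H(t)$ periodically and mollify it. The values stay in $\mathcal H$. For a narrow mollifier the change is small in $L^1$, so the propagator over one period still has norm less than $1$. ∎

For a symmetric matrix $C$ and a subspace $E$, call $(C,E)$ **controllable** if no eigenvector of $C$ is orthogonal to $E$. This is an open condition on $C$. It has two standard consequences (Sontag, 1998, Chapters 3 and 6).

- **(C1)** Given $t_0>0$ and $z_0$, there is a smooth $u:[0,t_0]\to E$, depending linearly on $z_0$, that steers $\dot z=Cz-u$ from $z_0$ to $0$.
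- **(C2)** If $z_0\ne0$, then $e^{tC}z_0\not\perp E$ for some $t\ge0$.

The third lemma describes the saddles we use. Separate the last column of $W_1$ and the last row of $W_L$:

$$W_1=\begin{bmatrix}V&y\end{bmatrix},\qquad W_L=\begin{bmatrix}U\\x^T\end{bmatrix},\qquad M=W_{L-1}\cdots W_2,$$

with $M=I$ if $L=2$. The full product is

$$A=\begin{bmatrix}B&c\\r^T&A_{mn}\end{bmatrix}=\begin{bmatrix}UMV&UMy\\x^TMV&x^TMy\end{bmatrix}.$$

Choose a symmetric invertible $h\times h$ matrix $\Lambda$, with $\Lambda=I$ if $L=2$. Choose $P\in\mathbb R^{h\times(n-1)}$ and $R\in\mathbb R^{(m-1)\times h}$ such that

$$P\text{ is injective or }R\text{ is surjective}.\tag{7}$$

Define $\hat W$ by $x=y=0$, $V=\Lambda^{-1}P$ and $U=R\Lambda^{-1}$. If $L\ge3$, also set $W_2=\Lambda$ and $W_k=I_h$ for $2<k<L$. All matrices are padded with zeros to their proper sizes. The product at $\hat W$ is $\hat A=\operatorname{diag}(\hat B,0)$, where $\hat B=R\Lambda^{-1}P$.

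Let $D$ be the derivative of $B$ at $\hat W$. It is surjective by (7). Let $X\cong\mathbb R^h\times\mathbb R^h$ be the space of variations of the first $h$ coordinates of $x$ and of $y$. For a positive definite operator $G$ and a number $\mu>0$, put

$$f_0(A)=\tfrac12\langle B-\hat B,G(B-\hat B)\rangle+\tfrac\mu2\big(|r|^2+|c|^2\big)+\tfrac12(A_{mn}-1)^2,$$

and let $F_0(W)=f_0(W_L\cdots W_1)$.

**Lemma 3.** *Near $\hat W$, the set $\mathcal N=\{B=\hat B,\ My=0,\ M^Tx=0\}$ is a manifold on which $A=\hat A$ and $\nabla F_0=0$. If $T$ is its tangent space at $\hat W$, then the weight space is the orthogonal sum $T\oplus\operatorname{ran}D^T\oplus X$, and accordingly*

$$-\nabla^2F_0(\hat W)=0\ \oplus\ (-D^TGD)\ \oplus\ \begin{bmatrix}-\mu PP^T&\Lambda\\\Lambda&-\mu R^TR\end{bmatrix}.\tag{8}$$

*The derivative of $(r,c)$ at $\hat W$ vanishes on $X^\perp$ and equals $(x,y)\mapsto(P^Tx,Ry)$ on $X$.*

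**Proof.** Factor $M=M''M'$ through a narrowest hidden layer. Near $\hat W$ the rank of $M$ is exactly $h$, so $M''$ is injective and $M'$ is surjective. Hence $\mathcal N$ is a vector bundle over the manifold $\{B=\hat B,\ x=y=0\}$, and $T=\ker D\cap X^\perp$.

On $\mathcal N$ we have $A=\hat A$, so $\nabla F_0=-\nabla A_{mn}$. Now $A_{mn}=\langle M''^Tx,M'y\rangle$, and both factors vanish on $\mathcal N$. Thus $\nabla F_0=0$ there. The remaining formulas follow by expanding $F_0$ to second order and $(r,c)$ to first order. ∎

### Proof of Theorem 1

We use the following stabilization result.

**Claim 1.** *Let $(C,E)$ be controllable. Then the matrices $\begin{bmatrix}\alpha&b^T\\b&0\end{bmatrix}$ with $\alpha\in\mathbb R$ and $b\in E$ stabilize $0\oplus C$.*

*Proof.* System (6) reads $\dot p=-\alpha p-b\cdot z$ and $\dot z=Cz-pb$. If $p\ne0$, take $u$ from (C1) and set $b=u/p$ and $\alpha=-b\cdot z/p$ along the resulting curve $z(t)$. Then $p$ stays constant and $(p,z)\rightsquigarrow(p,0)$. Letting $\alpha\to\infty$ in $e^{-H}$ with $b=0$ gives $(p,0)\rightsquigarrow0$.

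If $p=0$ and $z\ne0$, use (C2) to reach $z\not\perp E$. Then apply $e^{-H}$ with $\alpha=0$ and $b$ a small multiple of the projection of $z$ on $E$. This makes $p\ne0$. Lemma 2 now applies. ∎

By (ii) we have $h\ge3$. Let $\Lambda_0=\operatorname{diag}(1,2,\dots,h-2)$. Let $R_0\in\mathbb R^{(m-3)\times(h-2)}$ have maximal rank and no zero column. For $P_0\in\mathbb R^{(h-2)\times(n-3)}$, which has no columns if $n=3$, put

$$C=\begin{bmatrix}-P_0P_0^T&\Lambda_0\\\Lambda_0&-R_0^TR_0\end{bmatrix},\qquad E=\{0\}\times\operatorname{ran}R_0^T.$$

Suppose first that $P_0=0$. An eigenvector of $C$ orthogonal to $E$ would be an eigenvector of $\begin{bmatrix}0&\Lambda_0\\\Lambda_0&0\end{bmatrix}$, hence a multiple of some $(e_i,\pm e_i)$. This is impossible because $R_0e_i\ne0$. We may therefore fix a small $P_0$ of maximal rank for which $(C,E)$ is controllable. Claim 1 gives smooth periodic functions $\alpha(t)$ and $b(t)=(0,R_0^T\beta(t))$.

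For small $\delta,\kappa>0$, apply Lemma 3 with $G=I$, $\mu=1$ and

$$\Lambda=\operatorname{diag}(1,1,\delta\Lambda_0),\quad P=\operatorname{diag}(1,\sqrt{1+\kappa},\sqrt\delta P_0),\quad R=\operatorname{diag}(1,\sqrt{1+\kappa},\sqrt\delta R_0).$$

Condition (7) follows from (ii). We have $f_0(A)=\frac12\|A-Y\|_{\rm fro}^2$ with $Y=\operatorname{diag}(\hat B,1)$, and we take the columns of $Y$ as the targets.

The last block of (8) splits into three parts.

- On $(x_1,y_1)$, the coordinates $p=(x_1+y_1)/\sqrt2$ and $q=(y_1-x_1)/\sqrt2$ have eigenvalues $0$ and $-2$.
- On $(x_2,y_2)$, the eigenvalues are $-\kappa$ and $-2-\kappa$. The first has eigenvector $\nu=(e_2,e_2)/\sqrt{1+\kappa}$.
- On the remaining coordinates $z=(x',y')$, the matrix is $\delta C$.

Write the last column of $A$ as $(c_1,c_2,c',A_{mn})$, and let $s=c_2$ and $a=(c_1,c',A_{mn})$. The derivative of $a$ at $\hat W$ is $(y_1,\sqrt\delta R_0y',0)$, so conditions 1 and 2 of Theorem 4 hold. Define $\Delta$ by

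$$\tfrac12a^T\Delta(t)a=\delta\,\alpha(\delta t)\,c_1^2+\sqrt{2\delta}\,c_1\,\beta(\delta t)\cdot c'.$$

Then $\|\Delta\|=O(\sqrt\delta)$, and the quadratic form of $\frac12J^T\Delta J$ is

$$\delta\big[\tfrac12\alpha(p+q)^2+(p+q)\,b\cdot z\big].$$

Put $\xi=(p,z)$ and let $H$ be the stabilizing family from Claim 1. In the slow time $\delta t$, the matrix $S-J^T\Delta J$ generates the system

$$\dot\xi=\big((0\oplus C)-H\big)\xi+O(|q|),\qquad\dot q=-\tfrac2\delta q+O(|\xi|+|q|).$$

This system does not involve $\kappa$, and the implied constants do not depend on $\delta$. Let $Q$ satisfy (3) for $(0\oplus C)-H$. The derivative of $\xi^TQ\xi+q^2$ is then

$$-|\xi|^2-\tfrac4\delta q^2+O(|\xi||q|+q^2),$$

so the system is stable for small $\delta$. Fix such a $\delta$ with $\|\Delta\|\le\varepsilon/2$.

The rest of $Z=(T\oplus\mathbb R\nu)^\perp$ consists of the mode with eigenvalue $-2-\kappa$ and of $\operatorname{ran}D^T$. The map $J$ vanishes on both. Since $D$ is surjective and continuous in $\kappa\in[0,1]$, the eigenvalues of $-D^TD$ on $\operatorname{ran}D^T$ stay bounded away from zero. Hence condition 3 holds once $\kappa$ is small.

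Take $\psi$ from Lemma 1 with $\epsilon=\varepsilon/2$. View it as a function on $\mathbb R^m$, with $s$ as the second coordinate, and set

$$\lambda(v)=\tfrac12|v|^2+\psi(v+e_m).$$

This function has the first two properties in the theorem. At $\hat W$, the last data point has residual $-e_m$ and the others have residual $0$. So near $\hat W$ we have $n\mathcal L=F_0+\psi(s,a)$, and Theorem 4 applies to $n\mathcal L$. The factor $n$ only rescales time.

On $\mathcal N$ the loss equals $1/(2n)$. Its minimum is $0$, attained when $A=Y$, which (ii) permits. Taking $\Omega$ inside a neighborhood where $\mathcal L>1/(4n)$ gives a trap. The limit points are not local minima, by the theorem of Laurent and von Brecht. They are not local maxima either, since the loss is strictly convex in $A$ and $A$ varies nontrivially and affinely with $U$ or with $V$. ∎

### Proof of Theorem 2

For part (a) we use large positive semidefinite gains, which work in lower dimensions. Put $S_\Lambda=\begin{bmatrix}0&\Lambda\\\Lambda&0\end{bmatrix}$. For a subspace $E\subset X$ of dimension at least two, let $\Pi$ be the orthogonal projection on $E$. Let $\mathcal H_E$ be the cone of positive semidefinite matrices with range in $E$. The pair $(S_\Lambda,\mathcal H_E)$ allows two kinds of moves.

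**Jumps.** *If $w,w'\in E$, $z\perp E$ and $|w'|<|w|$, then $w+z\rightsquigarrow w'+z$.* Indeed, $\mathcal G$ contains $e^{-t\Pi'}$ and its limit $I-\Pi'$ for every orthogonal projection $\Pi'$ on a subspace of $E$. So we may shrink $w$, or project it on any line in $E$, without changing $z$. Projecting on $j$ successive lines turns $w$ through any angle $\theta$ and multiplies its length by $\cos^j(\theta/j)$, which tends to $1$. This is the device behind the quantum Zeno effect.

**Dissipative paths.** *If $\xi(t)$ is a $C^1$ curve for which $g=S_\Lambda\xi-\dot\xi$ lies in $E$ and $g\cdot\xi>0$, then $\xi(0)\rightsquigarrow\xi(t)$.* Indeed, the curve solves (6) with $H=gg^T/(g\cdot\xi)$.

**Claim 2.** *Let $(S_\Lambda,E)$ be controllable, and let $\varphi$ be an eigenvector for the largest eigenvalue of $S_\Lambda$. If $\xi\rightsquigarrow0$ for all $\xi$ near $\varphi$, then $\mathcal H_E$ stabilizes $S_\Lambda$.*

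*Proof.* Let $\xi\ne0$. By (C2) we may assume $\Pi\xi\ne0$. Since $\Pi\varphi\ne0$, after a jump we may assume $\xi\cdot\varphi\ne0$.

Let $H$ be the projection on the orthogonal complement of $\Pi\varphi$ in $E$. Then $H\varphi=0$, so $\varphi$ is a top eigenvector of $S_\Lambda-H$. Any other top eigenvector $\varphi'$ of $S_\Lambda-H$ is a top eigenvector of $S_\Lambda$ with $\Pi\varphi'\in\mathbb R\Pi\varphi$. Controllability then forces $\varphi'\in\mathbb R\varphi$. Thus $e^{t(S_\Lambda-H)}\xi$ tends in direction to $\pm\varphi$. By linearity $\xi\rightsquigarrow0$, and Lemma 2 applies. ∎

**Claim 3.** *Let $h\ge2$ and $E=\mathbb Re_1\times\mathbb Re_1$. Then $\mathcal H_E$ stabilizes $S_\Lambda$ for some symmetric invertible $\Lambda$.*

*Proof.* Let $\mathbf 1$ be the all-ones vector in $\mathbb R^{h-1}$ and take

$$\Lambda=\begin{bmatrix}\beta&\mathbf 1^T\\\mathbf 1&\Lambda_0\end{bmatrix},\qquad\Lambda_0=\operatorname{diag}(1,\dots,h-1).$$

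This matrix is invertible for large $\beta$. In the coordinates $w=(x_1,y_1)$ and $z=(x',y')$, system (6) reads

$$\dot w=\beta(y_1,x_1)+S_1^Tz-Hw,\qquad\dot z=S_{\Lambda_0}z+S_1w,$$

where $S_1w=(y_1\mathbf 1,x_1\mathbf 1)$. The eigenvectors of $S_{\Lambda_0}$ are the multiples of $(e_i,\pm e_i)$, so $(S_{\Lambda_0},\operatorname{ran}S_1)$ is controllable. An eigenvector $(0,z)$ of $S_\Lambda$ would give an eigenvector $z$ of $S_{\Lambda_0}$ with $S_1^Tz=0$. Hence $(S_\Lambda,E)$ is controllable too.

Treat $w$ as a control in the equation for $z$, which does not involve $\beta$. Let $\omega=(1,1)/\sqrt2$ and define a sawtooth on $[0,1]$ by

$$w_k(t)=(-1)^j(1+kt-j)\,\omega\qquad\text{for }j\le kt<j+1.$$

These functions tend weakly to zero as $k\to\infty$. So for large $k$ and small $z(0)$, the control $w_k$ produces a small $z(1)$. By (C1) we can then fix $k$ and $r_0>0$ with the following property. Whenever $|z(0)|<r_0$, some control $w=w_k+u$ with $u$ smooth and $\|u\|_{C^1}\le\frac1{10}$ gives $z(1)=0$.

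Along this curve $x_1y_1\ge\frac13$. On each piece, $w$, $\dot w$ and $z$ are bounded independently of $\beta$ and $z(0)$. Therefore

$$g\cdot\xi=2\beta x_1y_1+w\cdot(S_1^Tz-\dot w)>0$$

for large $\beta$, and each piece is a dissipative path. At each discontinuity $|w|$ drops from at least $1.9$ to at most $1.1$, which is an allowed jump. Adding a jump at each end shows that $(w,z)\rightsquigarrow0$ whenever $|w|>\frac32$ and $|z|<r_0$.

As $\beta\to\infty$, the matrix $S_\Lambda/\beta$ tends to a matrix whose top eigenvalue is simple, with eigenvector $(2\omega,0)$. So for large $\beta$ this open set contains a top eigenvector of $S_\Lambda$, and Claim 2 applies. ∎

**Claim 4.** *Let $2\le n\le h$ and $b_\pm=(e_1\pm e_n)/\sqrt2$. Put*

$$E_x=\operatorname{span}(e_1,\dots,e_{n-1}),\qquad E_y=\operatorname{span}(b_+,e_{n+1},\dots,e_h),\qquad E=E_x\times E_y.$$

*Then $\mathcal H_E$ stabilizes $S_I$.*

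*Proof.* The eigenvectors of $S_I$ have the form $(x,\pm x)$, and $E_x+E_y=\mathbb R^h$. So $(S_I,E)$ is controllable.

Consider the unit vectors $\omega=(e_1,b_+)/\sqrt2\in E$ and $\omega'=(e_n,b_-)/\sqrt2\in E^\perp$. They span a plane $X_1$ that is invariant under $\Pi$ and $S_I$. In this basis $S_I$ acts as $\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$. Hence $\varphi=\cos\frac\pi8\,\omega+\sin\frac\pi8\,\omega'$ is an eigenvector for the top eigenvalue $1$. Let

$$\mathcal O=\{\xi\in X_1:\ \xi\cdot\omega'>0,\ \xi\cdot\varphi<0\}.$$

On $\mathcal O$ we have $\Pi\xi\ne0$. For $\xi\in\mathcal O$, the curve $e^{tS_I}\xi$ tends in direction to $-\varphi$, so its $\omega'$-coordinate changes sign. It therefore meets $E$, and $\xi\rightsquigarrow0$.

The jump $w\mapsto-w/2$ takes $\varphi$ to a point $\xi^0$, which lies in $\mathcal O$ because $\tan^2\frac\pi8<\frac12$. It takes points near $\varphi$ to points near $\xi^0$. By Claim 2, it remains to move every point of $X$ near $\xi^0$ into $\mathcal O$.

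Fix $t_0>0$ such that $e^{t(S_I-\Pi)}\xi^0\in\mathcal O$ for $0\le t\le t_0$. Split a nearby point as $\xi_1+\xi_2\in X_1\oplus X_1^\perp$, and let $\xi_1(t)=e^{t(S_I-\Pi)}\xi_1$. The restriction of $S_I$ to $X_1^\perp$ forms a controllable pair with $E\cap X_1^\perp$. By (C1), a control $u(t)\in E\cap X_1^\perp$ of size $O(|\xi_2(0)|)$ steers $\dot\xi_2=S_I\xi_2-u$ to zero at time $t_0$. Along $\xi(t)=\xi_1(t)+\xi_2(t)$ we have $g=\Pi\xi_1+u$, and

$$g\cdot\xi=|\Pi\xi_1|^2+u\cdot\xi_2>0$$

if the initial point is close enough to $\xi^0$. This is a dissipative path ending in $\mathcal O$. ∎

We now prove part (a). If $L\ge3$, take $\Lambda$ and $E$ from Claim 3, and let $P$ and $R$ be rectangular identity matrices. If $L=2$, transposing the network lets us assume $n\le m$, so that $n\le h$. In that case take $E$ from Claim 4, let $P=[e_1,\dots,e_{n-1}]$, and let $R$ have row space $E_y$. Such an $R$ exists because $\dim E_y=h-n+1\le m-1$. This is where we use $h\le m+n-2$.

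In both cases (7) holds, and $E\subset\operatorname{ran}J_0^T$ for the map $J_0(x,y)=(P^Tx,Ry)$. Let $H(t)\in\mathcal H_E$ stabilize $S_\Lambda$. Using the pseudoinverse, put $\Delta_0=(J_0^+)^THJ_0^+\succeq0$, so that $H=J_0^T\Delta_0J_0$. Choose $\kappa\in(0,1)$ so small that

$$S_\Lambda-\kappa J_0^TJ_0-H(t)+\kappa I\tag{9}$$

still generates a stable system, and set $\mu=\kappa$.

Let $B_1,B_2,\dots$ be an orthonormal basis of left singular vectors of $D$, with singular values $\sigma_i>0$. Define $GB_1=\kappa\sigma_1^{-2}B_1$, and $GB_i=\sigma_i^{-2}B_i$ for $i>1$. Let

$$s=\langle B_1,B-\hat B\rangle,\qquad\nu=\sigma_1^{-2}D^TB_1.$$

Let $a$ consist of the remaining orthonormal coordinates of $A-\hat A$. Let $\Delta$ act as $\Delta_0$ on the coordinates $(r,c)$ and as zero on the others.

Lemma 3 gives conditions 1 and 2 of Theorem 4. The matrix in condition 3 equals (9) on $X$, and it equals $(\kappa-1)I$ on the rest of $Z$. So condition 3 holds as well.

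Set $f=f_0+\psi(s,a)$, with $\epsilon$ in Lemma 1 smaller than the least eigenvalue of $\nabla^2f_0$. Since $\Delta\succeq0$, the Hessian of $f$ off $\hat A$ lies between two positive multiples of $I$. As $f$ is $C^1$, it is strongly convex with Lipschitz gradient. Finally $\nabla f(\hat A)=-e_me_n^T\ne0$, so $f(\hat A)>\min f=\min F$ by (ii). Theorem 4 gives a trap, and its limit points are saddles as in Theorem 1.

For part (b) we follow the conservation argument of Min et al. (2023). The flow exists for all time because $F$ is bounded below, and it conserves $\Gamma=W_2^TW_2-W_1W_1^T$. Outside a proper algebraic set of initial points,

$$\operatorname{rank}\Gamma=\min\{h,m+n\}\ge m+n-1.$$

So $\Gamma$ has at least $m$ positive or at least $n$ negative eigenvalues. In the first case, $W_2^TW_2\succeq\Gamma$ gives $W_2W_2^T\succeq\sigma I$ for all time, with a fixed $\sigma>0$. In the second case we get $W_1^TW_1\succeq\sigma I$ in the same way. If $f$ is $\mu$-strongly convex, then in either case

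$$-\dot F=\|W_2^T\nabla f\|_{\rm fro}^2+\|\nabla f\,W_1^T\|_{\rm fro}^2\ge\sigma\|\nabla f\|_{\rm fro}^2\ge2\sigma\mu\,(F-\min f).$$

Hence $F\to\min f$. ∎

## 3. Concluding Remarks

We close by examining which features of the examples are needed.

First, the single point at which $f$ is not smooth cannot be removed from Theorem 2(a) when $L=2$. Suppose $f$ is convex and $C^2$, and say $h\ge n$. At a sub-optimal critical point, $\nabla f\,W_1^T=0$ forces $\operatorname{rank}W_1<h$, so $p^TW_1=0$ for some unit vector $p$. Pick $u,v$ with $u^T\nabla f\,v<0$. The Hessian of $F$ in the direction $(\dot W_1,\dot W_2)=(t\,pv^T,up^T)$ equals $2t\,u^T\nabla f\,v+O(t^2)$, which is negative for small $t>0$. So every such point is a strict saddle, and by the center-stable manifold theorem the flow converges to one only from a null set.

Second, smoothness is no protection once the weights may diverge. We show this by hiding the singular point in a region that shrinks faster than the trajectory approaches it.

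**Proof of Theorem 3.** Let $A'$ be the upper left $(m-1)\times(n-1)$ block of $A$. Let $\vartheta=A_{mn}=u\cdot v$, where $u$ is the last row of $W_2$ and $v$ is the last column of $W_1$. The block $A'$ depends only on the other weights, which form a network of widths $(n-1,h,m-1)$.

The proof of Theorem 2(a) gives this smaller network a loss $f_1$, a point $\hat A$, a clock $s$ and a trap $\Omega$ with level $F_*>\min f_1$. Let $l$ be the tangent affine function of $f_1$ at $\hat A$. Strong convexity gives $g:=f_1-l\ge\mu_0s^2$ for some $\mu_0>0$.

Let $\sigma$ be a smooth convex nondecreasing function with $\sigma(t)=1$ for $t\le\frac12$ and $\sigma(t)=t$ for $t\ge\frac32$. Let $\rho$ and $\phi$ be positive smooth convex functions on $\mathbb R$ that equal $e^{-\vartheta^3}$ and $1/\vartheta$, respectively, for $\vartheta\ge2$. Define

$$f_2(A)=l(A')+\rho(\vartheta)\,\sigma\Big(\frac{g(A')}{\rho(\vartheta)}\Big)+\phi(\vartheta).$$

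The perspective $(g,\rho)\mapsto\rho\,\sigma(g/\rho)$ is convex. It is nondecreasing in both arguments because $\sigma'\ge0$ and $\sigma-t\sigma'\ge0$. So $f_2$ is convex. It is smooth, since $\sigma(g/\rho)$ is constant near every point with $A'=\hat A$.

On the open set $\{\vartheta>2,\ g>2\rho\}$ we have $f_2=f_1(A')+1/\vartheta$, and the two groups of weights evolve independently. There the flow satisfies $\dot\vartheta=(|u|^2+|v|^2)/\vartheta^2\ge2/\vartheta$, and a gradient step satisfies $\vartheta^+\ge\vartheta+2\eta/\vartheta$. In both cases $\vartheta^2\ge\vartheta_0^2+4t$. Together with (5), this gives

$$\rho(\vartheta)\le e^{-\vartheta_0^3-4\vartheta_0t},\qquad g\ge\mu_0s(0)^2e^{-6\kappa t}.$$

Restrict to a nonempty open part of $\Omega$ on which $s$ is bounded below by a positive number, and to sufficiently large $\vartheta_0$. Then $g\ge3\rho$ for all time. So the trajectory never leaves the open set, and $f_2>F_*$ along it.

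Letting $\vartheta\to\infty$ at the minimizer of $f_1$ shows that $\inf f_2\le\min f_1$. Choose levels $\min f_1<t_1<t_2<F_*$. Compose $f_2$ with a smooth convex nondecreasing function that is constant below $t_1$ and is the identity above $t_2$. The resulting $f$ is smooth and convex, attains its minimum, and has the same trap. ∎

Third, our traps are thin, and we claim no useful lower bound on their probability. They are consistent with high-probability guarantees for wide networks. They also do not refute the conjecture of Chitour et al. (2018), which concerns the square loss itself. Theorem 1 does show that a proof of that conjecture must use more than convexity and two-sided bounds on the Hessian of the loss, however close those bounds are to each other.

Finally, we have not treated networks with scalar input or scalar output. We also do not know whether a loss that is both $C^2$ and strongly convex can have a trap. For two layers, the first remark shows that almost all of its trapped flow trajectories would have to fail to converge.
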